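# Nearly Tight Generalization Bounds for Soft Clustering under Polynomial Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clustering framework of Li & Liu (2021), the loss is a bounded sum of $K$ nonnegative pairwise functions. They left its optimal rate open. We determine this rate, in the worst case over hypothesis classes, when each summand class has log-covering number at most $\epsilon^{-p}$. Our bounds match up to a factor $\log^2(eK)$, with an additional $\log n$ at $p=2$, where $n$ is the sample size. For $p<2$ and without a variance condition, the excess risk has order $\min\{1,\sqrt{K^{\max(1,p)}/n}\}$. Soft clustering is thus polynomially harder than hard clustering exactly when $p>1$, and the fast rates stated by Li & Liu need a further assumption. Under a Bernstein condition with constant one, for $p<2$ and $n\ge K^{2+p}$, the order is exactly $Kn^{-2/(2+p)}$. We also determine the smaller sample sizes and the dependence on the Lipschitz and Bernstein constants. For clusterings given by membership vectors, we obtain the order without a variance condition, and it has the same threshold $p=1$.

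## 1. Introduction

A generalization bound for clustering should explain how the required sample size grows with the number of clusters $K$. Li & Liu (2021) study this question for a general pairwise criterion with one loss component per cluster. When each component class has log-covering number of order $\epsilon^{-p}$, they state excess risk bounds of order

$$K/\sqrt n\qquad\text{and}\qquad K^2n^{-2/(2+p)}.$$

If the total loss is $L$-Lipschitz in its components for the maximum norm, they replace $K$ by $L\sqrt K$ in both bounds, up to logarithms. This helps for hard clustering, where $L=1$. For soft clustering $L$ can be as large as $K$, and nothing is gained. Their paper closes by asking for lower bounds and the optimal rate.

We answer this question for polynomial covering numbers, with the total loss normalized to $[0,1]$. We give one formula for the worst-case minimax excess risk in terms of $K$, $n$, $p$, $L$ and a Bernstein constant $B$. The lower bound holds for every learner that outputs a member of the class. Empirical risk minimization attains it up to $\log^2(eK)$, and a further $\log n$ at $p=2$. Up to these factors, the formula has the following consequences for $p<2$.

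- Without a Bernstein condition, the rate $n^{-1/2}$ cannot be improved. Its coefficient is $\sqrt K$ for $p\le1$, whatever the value of $L$. For $p>1$ and unrestricted $L$, it is $K^{p/2}$.
- With a Bernstein condition, the factors $K^2$ and $L^2K$ can both be replaced by $K$. For unrestricted $L$ and large $n$, this is best possible.
- For $1\le p<2$ and unrestricted $L$, a Bernstein condition with $B=1$ gives no improvement until $n$ reaches $K^{2+p}$.

We then treat soft clusterings induced by membership vectors. These have smaller rates, but the dependence on $K$ again changes at $p=1$.

## 2. Related Work

This section reviews earlier risk bounds and the sources of our tools.

### 2.1. Excess Risk Bounds

**Center-Based Bounds.** Bartlett et al. (1998) proved that $n^{-1/2}$ is the minimax rate for $k$-means. Cohen-Addad et al. (2025) obtained the dimension-free upper bound $\sqrt{K\log K/n}$. These results concern one particular loss.

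**U-Process Bounds.** Clémençon (2011) analyzed pairwise hard clustering, building on the U-process methods of Clémençon et al. (2008). Li & Liu (2021) extended the criterion to general partition functions.

**Lipschitz Bounds.** Foster & Rakhlin (2019), Reeve & Kabán (2020) and Attias & Kontorovich (2024) control aggregates of $K$ functions that are Lipschitz for the maximum norm. The $L$-dependent term of our upper bound follows their product-cover approach.

**Additive Models.** The order $Kn^{-2/(2+p)}$ is familiar from additive regression over kernel classes (Raskutti et al., 2012). Our components have no linear structure and may depend on each other arbitrarily.

### 2.2. Local Complexity and Covering Numbers

Fast rates under variance conditions are classical (Bartlett et al., 2005; Massart & Nédélec, 2006). We use the offset symmetrization of Liang et al. (2015) and an inequality of Vitale (1996). Splitting a class into a finite net and a remainder of small width is an established idea in the study of convex hulls (Carl et al., 1999) and of the Wills functional (Mourtada, 2023).

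Our covers that are uniform outside a small set combine a theorem of Rudelson & Vershynin (2006) with the random extraction argument of Dudley (1978). Related covers appear in Alon et al. (2026). The lower bound uses Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010).

## 3. The Clustering Learning Framework

We fix notation, define the minimax risk, and describe three schemes.

### 3.1. Notations

The sample $X_1,\dots,X_n$, with $n\ge2$, is drawn independently from a distribution $\mu$ on $\mathcal X$. We write $\ell=\log(eK)$. The positive constants $c,C$ depend only on $p$ and may change from line to line.

The covering number $\mathcal N(\epsilon,\mathcal G)$ is the supremum, over empirical measures $\nu$, of the least number of $L_2(\nu)$-balls of radius $\epsilon$ that cover $\mathcal G$. The centers are arbitrary.

On a list of $m$ points, let $\langle u,v\rangle=\frac1m\sum_i u_iv_i$, and normalize $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way. The Gaussian complexity of $\mathcal G$ on the list is
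$$G(\mathcal G)=\mathbb E\sup_{u\in\mathcal G}\langle g,u\rangle,\qquad g\sim N(0,I_m).$$
It is translation invariant and additive over Minkowski sums.

### 3.2. Framework

A hypothesis is a vector $f=(f_1,\dots,f_K)$ of symmetric functions on $\mathcal X^2$. Here $f_k=WZ_k$, where $W$ is a dissimilarity and $Z_k$ is the $k$-th partition function. Put
$$S_f=\sum_{k=1}^Kf_k,\qquad R(f)=\mathbb E\,S_f(X_1,X_2),\qquad \hat R_n(f)=\frac1{n(n-1)}\sum_{i\ne j}S_f(X_i,X_j).$$

Let $\mathcal F$ be a countable class of hypotheses, $\mathcal F_k$ the class of its $k$-th components, and $\mathcal S=\{S_f:f\in\mathcal F\}$. We assume that $R$ and $\hat R_n$ have minimizers $f^*$ and $\hat f$ in $\mathcal F$.

For a given set of assumptions, the worst-case minimax excess risk is
$$\mathcal M=\sup_{\mathcal X,\mathcal F}\ \inf_{\tilde f}\ \sup_\mu\ \big(\mathbb E R(\tilde f)-R(f^*)\big).$$
The suprema range over the classes and distributions that satisfy the assumptions. The infimum ranges over all learners with values in $\mathcal F$, including randomized ones.

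### 3.3. Examples

**Example 1: Hard Clustering.** Each $Z_k$ takes values in $\{0,1\}$, and at most one of them is nonzero at any pair.

**Example 2: Soft Clustering.** The $Z_k$ are nonnegative and $\sum_kZ_k\le1$. Cluster sizes are unrestricted.

**Example 3: Membership Clustering.** Each point has a probability vector $z(x)\in\mathbb R^K$, and $Z_k(x,x')=z_k(x)z_k(x')$. The risk is the expected within-cluster dissimilarity when points draw their labels independently. We call $\mathcal F$ a *membership class* if all its elements have this form with $0\le W\le1$.

## 4. Nearly Tight Excess Clustering Risk Bounds

We state the assumptions, give a basic bound, and then present the matching upper and lower bounds. All proofs are in the appendix.

### 4.1. Assumptions

**Assumption 1 (boundedness).** *Every $f\in\mathcal F$ satisfies $f_k\ge0$ and $S_f\le1$.*

This is Assumption 1 of Li & Liu with $E=M$, which they describe as the usual case, rescaled to $E=1$.

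**Assumption 2 (polynomial covering number).** *For given $p>0$ and $\gamma\ge1$, we have $\log\mathcal N(\epsilon,\mathcal F_k)\le\gamma\epsilon^{-p}$ for all $k$ and all $\epsilon>0$.*

This is their Assumption 3.

**Assumption 3 (Lipschitz condition).** *For a given $L\in[1,K]$, all $f,f'\in\mathcal F$ satisfy $|S_f-S_{f'}|\le L\max_k|f_k-f_k'|$ at every pair.*

This is their Assumption 5, in the pointwise form used by vector contraction. It holds with $L=1$ for hard clustering and is automatic for $L=K$.

**Assumption 4 (Bernstein condition).** *For a given $B\in[1,\infty]$, every $f\in\mathcal F$ satisfies $B^{-1}\,\mathbb E(S_f-S_{f^*})^2\le R(f)-R(f^*)$.*

This is automatic for $B=\infty$, which is the setting of Li & Liu.

### 4.2. A Basic Excess Clustering Risk Bound

Given a list of pairs, a *$(Q,\rho)$-partition* divides $\mathcal F$ into at most $e^Q$ cells $\mathcal C$, each satisfying $G(\{S_f:f\in\mathcal C\})\le\rho$.

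**Theorem 1.** *Suppose Assumptions 1 and 4 hold, and $\mathcal F$ has a $(Q,\rho)$-partition on every list of $\lfloor n/2\rfloor$ pairs. Then*
$$\mathbb ER(\hat f)-R(f^*)\le C\Big(\rho+\min\big\{\sqrt{Q/n},\ BQ/n\big\}\Big).$$

**Remark 1.** The cells need small complexity but may have large diameter. When the components are partitioned separately, both $Q$ and $\rho$ add over $k$. We therefore never have to deduce that the components are close from the fact that their sums are close.

### 4.3. Matching Upper and Lower Bounds

For $\Gamma>0$, define
$$\Psi_q(\Gamma)=\begin{cases}\min\Big\{(\Gamma/n)^{1/2},\ B^{\frac{2-q}{2+q}}(\Gamma/n)^{\frac2{2+q}}\Big\},&0<q<2,\\[4pt](\Gamma/n)^{1/q},&q\ge2.\end{cases}$$
This is the classical rate for a single loss class with log-covering number $\Gamma\epsilon^{-q}$. Clustering is governed by three pairs $(\Gamma,q)$:
$$(\Gamma_1,q_1)=(\gamma KL^p,\ p),\quad(\Gamma_2,q_2)=(\gamma K^{\max(1+p/2,\,p)},\ p),\quad(\Gamma_3,q_3)=(\gamma K^{\max(1,p)},\ p^*).$$
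Here $p^*=2p$ for $p\le1$, $p^*=2$ for $1\le p\le2$, and $p^*=p$ for $p\ge2$. Put
$$\Psi=\min\{1,\Psi_{q_1}(\Gamma_1),\Psi_{q_2}(\Gamma_2),\Psi_{q_3}(\Gamma_3)\},\qquad \mathcal D(\epsilon)=\min_{i\le3}\Gamma_i\epsilon^{-q_i}.$$

**Theorem 2.** *Under Assumptions 1–4, the following hold.*

1.) *If $p\ne2$, then $\mathbb ER(\hat f)-R(f^*)\le C\ell^2\Psi$.*

2.) *If $p\neq2$, the factor $\ell^2$ can be dropped when $\Psi=\Psi_{q_2}(\Gamma_2)$. It can also be dropped when $p\ne2$, $p>1$ and $\Psi=\Psi_{q_3}(\Gamma_3)$.*

3.) *If $p=2$, then $\mathbb ER(\hat f)-R(f^*)\le C\ell^2\log(en)\,\Psi$.*

**Theorem 3.** *Under Assumptions 1–4, $\mathcal M\ge c\Psi$ for all $p,\gamma,K,L,B$ and $n$. The bound is attained by finite classes on finite spaces, which are hard clustering classes when $L=1$.*

The table lists $\Psi$ for $\gamma=1$. Every entry is capped at $1$.

| Setting | $0<p\le1$ | $1<p<2$ | $p>2$ |
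|---|---|---|---|
| $L=1,\ B=\infty$ | $\sqrt{K/n}$ | $\sqrt{K/n}$ | $(K/n)^{1/p}$ |
| $L=K,\ B=\infty$ | $\sqrt{K/n}$ | $\sqrt{K^p/n}$ | $Kn^{-1/p}$ |
| $L=1,\ B=1$ | $(K/n)^{\frac2{2+p}}$ | $(K/n)^{\frac2{2+p}}$ | $(K/n)^{1/p}$ |
| $L=K,\ B=1$ | $\min\{(K/n)^{\frac1{1+p}},Kn^{-\frac2{2+p}}\}$ | $\min\{\sqrt{K^p/n},Kn^{-\frac2{2+p}}\}$ | $Kn^{-1/p}$ |

For $L=K$, the last two columns are exact up to constants. In the last row, the two branches meet at $n=K^{2+p}$. From that sample size on, the order $Kn^{-2/(2+p)}$ is exact for every $p<2$.

The same arguments determine the covering numbers of bounded sums.

**Corollary 1.** *Let $p<2$. Under Assumptions 1–3, $\log\mathcal N(\epsilon,\mathcal S)\le C\ell^4\mathcal D(\epsilon)$ for $0<\epsilon\le1$. For each $\epsilon\le c$, some class satisfying these assumptions has $\log\mathcal N(\epsilon,\mathcal S)\ge c\,\mathcal D(\epsilon)$.*

**Remark 2.** [Proof Techniques] Nonnegativity forces the $L_1$ norms of the components to sum to at most one. On an $L_1$ ball of radius $a$, the log-covering number decays like $(a/\epsilon^2)^p$ for $\epsilon\ge a$, up to logarithms (Lemma 2). The exponent is thus doubled, and the entropy integral changes behavior at $p=1$.

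For the lower bound, many components of small amplitude cooperate to produce an arbitrary sign pattern of larger amplitude (Lemma 3). They do so through disjoint supports, through repetition, and through a Kashin representation. The best combination depends on $p$.

## 5. The Order of K for Membership Clustering

We now impose the product form of Example 3, and then compare our results with earlier bounds.

### 5.1. Improved Excess Clustering Risk Bounds

Let $\mathcal M_{\rm mem}$ be the worst-case minimax excess risk over membership classes satisfying Assumption 2, with no restriction on $\mu$. Define
$$\Phi=\begin{cases}\sqrt{\gamma/n},&p\le1,\\ \min\{K^{p-1}\sqrt{\gamma/n},\ (\gamma/n)^{1/(2p)}\},&1<p\le2,\\ \min\{K(\gamma/n)^{1/p},\ (\gamma/n)^{1/(2p)}\},&p>2.\end{cases}$$

**Theorem 4.** *Let $K\ge2$ and $\gamma\le n$. Then*
$$c\,\Phi\le\mathcal M_{\rm mem}\le C\ell^2\,\Phi,$$
*with an additional factor $\log(en)$ on the right if $p=2$. The factor $\ell^2$ can be dropped if $p>1$, $p\ne2$ and $K\le n$. The upper bound is attained by $\hat f$. The lower bound holds already for $\mathcal X\subset[0,1]$ and $W(x,x')=(x-x')^2$.*

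**Remark 3.** For $p\le1$, the number of clusters costs at most a logarithmic factor. For $p>1$, it costs a power of $K$ until the rate saturates at $(\gamma/n)^{1/(2p)}$. The threshold at $p=1$ therefore occurs even for squared distances on the line.

**Remark 4.** [Proof Techniques] Reducing the U-statistic to disjoint pairs would destroy the product structure. We instead exchange individual points with a second sample. The resulting difference of U-statistics is an odd polynomial of degree at most two in the exchange signs, so it is linear.

### 5.2. Comparison with Related Work

**Without a Variance Condition.** Let $p<2$ and $\gamma=1$. Summing the component complexities gives $K/\sqrt n$. Vector contraction gives $L\sqrt{K/n}$ up to logarithms. The usual product cover, of logarithmic size $K^{1+p}\epsilon^{-p}$, gives $\sqrt{K^{1+p}/n}$. For $L=K$, our order $\sqrt{K^{\max(1,p)}/n}$ is smaller than all three by a power of $K$.

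**Necessity of a Variance Condition.** Theorems 3 and 6 of Li & Liu state rates faster than $n^{-1/2}$ without Assumption 4. These statements cannot hold in that generality. Lemma 4 with $D=1$ gives a class of two hypotheses, which meets all their assumptions, on which every learner has worst-case excess risk of order $n^{-1/2}$ with probability at least $1/4$. This obstruction goes back to Bartlett et al. (1998).

**With a Variance Condition.** Let $p<2$ and $\gamma=B=1$. The coefficient of $n^{-2/(2+p)}$ is $K^2$ or $L^2K$ in the bounds of Li & Liu. The product cover gives $K^{(2+2p)/(2+p)}$. For $n\ge K^{2+p}$, Theorems 2 and 3 show that the optimal coefficient is
$$\big(K\min\{L,\sqrt K\}^p\big)^{2/(2+p)},$$
up to $\ell^2$. It never exceeds $K$.

## 6. Conclusion

We determined the worst-case minimax excess risk of the pairwise clustering framework under polynomial covering numbers, up to the logarithmic factors in Theorem 2. Soft and hard clustering separate at $p=1$ when no variance condition is assumed. Under a Bernstein condition they separate for every $p$. The exact powers of $\log K$ in the remaining regimes, and the logarithm at $p=2$, are not determined here.

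## Appendix

### A. Cited Tools

Throughout, $\sigma$ is a vector of independent uniform signs.

**(T1) Dudley's bound.** Suppose a set in $\mathbb R^m$ lies in a $\|\cdot\|_2$-ball of radius $\delta$ and has covering numbers $N(\epsilon)$. For every $\epsilon_0\in[0,\delta]$, its Gaussian and Rademacher complexities are at most
$$C\epsilon_0+Cm^{-1/2}\int_{\epsilon_0}^\delta\sqrt{\log N(\epsilon)}\,d\epsilon.$$
If $\delta\le1$ and $\log N(\epsilon)\le\Gamma\epsilon^{-p}$ with $\Gamma\ge1$, this gives the bounds

- $C\sqrt{\Gamma/m}\,\delta^{1-p/2}$ for $p<2$;
- $C\sqrt{\Gamma/m}\log(em)$ for $p=2$;
- $C(\Gamma/m)^{1/p}$ for $p>2$.

**(T2) Vitale (1996).** For bounded $A\subset\mathbb R^m$, with the Euclidean product and norm,
$$\mathbb E\exp\sup_{a\in A}\big(g\cdot a-|a|^2/2\big)\le\exp\Big(\mathbb E\sup_{a\in A}g\cdot a\Big).$$

**(T3) Contraction with an offset (Meir & Zhang, 2003).** If $\phi$ is $\lambda$-Lipschitz and $A$ is any function of $h$, then
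$$\mathbb E\sup_h\,[\langle\sigma,\phi(h)\rangle+A(h)]\le\mathbb E\sup_h\,[\lambda\langle\sigma,h\rangle+A(h)].$$

**(T4) Rudelson & Vershynin (2006, Theorem 4.4), at a fixed scale.** Let $\mathrm{fat}_\epsilon$ denote the fat-shattering dimension at margin $\epsilon$. There are absolute constants $c,C$ with the following property. Suppose a $[-1,1]$-valued class on at most $m$ points has $\mathrm{fat}_c\le d$, where $d\ge1$. If $N$ of its members are pairwise more than $1/4$ apart in the supremum norm, then $\log N\le Cd\log^2(e+m/d)$.

**(T5) Varshamov–Gilbert.** There are at least $e^{d/8}$ sign vectors of length $d$ that pairwise differ in at least $d/4$ places. Consequently,
$$\mathrm{fat}_\epsilon(\mathcal G)\le8\log\mathcal N(\epsilon/3,\mathcal G).$$

**(T6) Convex concentration (see Boucheron et al., 2013).** If $F$ is convex and $\lambda$-Lipschitz for the Euclidean norm, then $\Pr(F(\sigma)>\mathbb EF(\sigma)+t)\le e^{-ct^2/\lambda^2}$ for $t>0$.

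### B. Proof of Theorem 1

Let $h$ range over the functions $S_f-S_{f^*}$, which take values in $[-1,1]$. Put $\kappa=1/B$ and $m=\lfloor n/2\rfloor$. Write $P=\mu\otimes\mu$, let $U_n$ be the average over all distinct sample pairs, and let $P_m$ be the average over $m$ disjoint sample pairs.

The function $\hat h$ belonging to $\hat f$ has $U_n\hat h\le0$. Hence $P\hat h\le\sup_h(Ph-2U_nh)$. Since $U_n$ is the average of $P_m$ over permutations of the sample, Jensen's inequality gives
$$\mathbb EP\hat h\le\mathbb E\sup_h(Ph-2P_mh).$$

Let $\phi(t)=2t-\kappa t^2/2$, which is $3$-Lipschitz on $[-1,1]$. By Assumption 4,
$$Ph-2P_mh\le2(P-P_m)h-\kappa Ph^2=(P-P_m)\phi(h)-\tfrac\kappa2(P+P_m)h^2.$$
Replace $P$ by an independent copy of $P_m$, using Jensen's inequality again. The last term is unchanged when pairs are exchanged between the two copies. Symmetrization and (T3) therefore give
$$\mathbb EP\hat h\le2\,\mathbb E\sup_h\big[3\langle\sigma,h\rangle-\tfrac\kappa2\|h\|_2^2\big].$$

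Fix the $m$ pairs and set
$$\Omega(\lambda)=\mathbb E\sup_h\big[\langle g,h\rangle-\tfrac\lambda2\|h\|_2^2\big].$$
Conditioning on the signs of $g$ shows that the preceding bound is at most the expectation of $2c_0\Omega(\kappa/c_0)$, where $c_0=3\sqrt{\pi/2}$.

For $\lambda>0$, apply (T2) to the vectors $\lambda h$ in each cell. This yields
$$\lambda m\,\Omega(\lambda)\le\log\sum_{\mathcal C}\mathbb E\exp\sup_{f\in\mathcal C}\Big(\lambda\sum_ig_ih_i-\frac{\lambda^2}2\sum_ih_i^2\Big)\le Q+\lambda m\rho.$$
Thus $\Omega(\lambda)\le\rho+Q/(\lambda m)$. Taking $\lambda=\kappa/c_0$ proves the bound with $BQ/n$.

Since $\|h\|_2\le1$, we also have $\Omega(\kappa/c_0)\le\Omega(\lambda)+\lambda/2$ for every $\lambda>0$. Optimizing over $\lambda$ proves the bound with $\sqrt{Q/n}$. ∎

### C. Covering One Component

In this section, $\mathcal G$ is a $[0,1]$-valued class with $\log\mathcal N(\epsilon,\mathcal G)\le\gamma\epsilon^{-p}$, and $\nu$ is an empirical measure.

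**Lemma 1.** *Let $\delta,\alpha\in(0,1]$. Then $\mathcal G$ can be divided into at most $\exp\big(C\gamma\delta^{-p}\log^2(e/\alpha)\big)$ cells such that any $u,v$ in the same cell satisfy*
$$\int_{|u-v|>\delta}(u-v)^2\,d\nu\le\alpha\delta^2.$$

*Proof.* Rounding $\delta$ down, we may assume $\delta=2^{-J}$. Put $\alpha_j=\alpha8^{j-J-1}$. We construct nested partitions at levels $j=0,\dots,J$ such that
$$\nu(|u-v|>2^{-j})\le\alpha_j\quad\text{whenever $u,v$ share a cell at level }j.\tag{1}$$
At level $0$, one cell suffices.

Take a cell at level $j-1$ and fix a member $u_0$. For $u$ in this cell, let $\bar u$ be $2^{j-1}(u-u_0)$ clipped to $[-1,1]$. By (1), clipping changes this function on a set of measure at most $\alpha_j/8$. Translation and clipping do not increase the fat-shattering dimension. By (T5), the clipped class therefore has $\mathrm{fat}_c\le d:=C\gamma2^{jp}$.

Consider $N\ge2$ clipped functions, any two of which differ by more than $1/4$ on a set of measure greater than $\alpha_j/4$. Draw $m'=\lceil8\alpha_j^{-1}\log N\rceil$ independent points from $\nu$. They miss any one of these sets with probability at most $N^{-2}$, so some draw meets all of them. By (T4), the number $x=(\log N)/d$ satisfies
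$$x\le C\log^2(e+Cx/\alpha_j).$$
It follows that $\log N\le Cd\log^2(e/\alpha_j)$.

Choose a maximal family of this kind. Assign each $u$ to a member that is within $1/4$ of $\bar u$ outside a set of measure at most $\alpha_j/4$. If $u$ and $v$ are assigned to the same member, then $|u-v|\le2^{-j}$ outside a set of measure at most $2(\alpha_j/4+\alpha_j/8)\le\alpha_j$. This proves (1) at level $j$.

The logarithm of the final number of cells is at most
$$\sum_{j=1}^JC\gamma2^{jp}\log^2(e/\alpha_j)\le C\gamma\delta^{-p}\log^2(e/\alpha).$$
Within a final cell, the integral in the statement is at most $\sum_{j=1}^J4^{1-j}\alpha_j\le\alpha\delta^2$. ∎

**Lemma 2.** *For $0<a\le1$, let $\mathcal G(a)=\{u\in\mathcal G:\|u\|_1\le a\}$. This class lies in the $L_2(\nu)$-ball of radius $\sqrt a$ about zero. Its $L_2(\nu)$ covering numbers satisfy*
$$\log N(\epsilon)\le C\gamma\,(a/\epsilon^2)^p\log^2(e\epsilon/a)\qquad(a\le\epsilon\le\sqrt a).\tag{2}$$
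*For $p<2$, it follows that $\int_0^{\sqrt a}\sqrt{\log N(\epsilon)}\,d\epsilon\le C\sqrt\gamma\,I(a)$, where*
$$I(a)=\begin{cases}\sqrt a\,\log^2(e/a),&p\le1,\\ a^{1-p/2},&1<p<2.\end{cases}$$

*Proof.* The first claim follows from $u^2\le u$. Apply Lemma 1 with $\delta=\epsilon^2/(3a)$ and $\alpha=\min\{1,a/\delta\}$. Two members of $\mathcal G(a)$ in the same cell satisfy
$$\|u-v\|_2^2\le\delta\|u-v\|_1+\alpha\delta^2\le3a\delta=\epsilon^2.$$
This proves (2). Use the original covering bound for $\epsilon\le a$ and (2) for $\epsilon\ge a$. The integral is then at most
$$C\sqrt\gamma\,a^{1-p/2}\Big(1+\int_1^{a^{-1/2}}x^{-p}\log(ex)\,dx\Big)\le C\sqrt\gamma\,I(a).\qquad∎$$

### D. Proof of Theorem 2

The excess risk is at most $1$, so it suffices to treat the other three terms of $\Psi$.

For $q\le2$, say that $\mathcal F$ has *type $(\Gamma,q)$* if, on every list of $m$ pairs and for every $\delta\in(0,1]$, it has a $(Q,\rho)$-partition with
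$$Q\le C\Gamma\delta^{-q},\qquad\rho\le C\sqrt{\Gamma/m}\ \delta^{1-q/2}.\tag{3}$$
Type $(\Gamma,q)$ implies an expected excess risk of at most $C\Psi_q(\Gamma)$. Indeed, Theorem 1 with $\delta=1$ gives $C\sqrt{\Gamma/n}$, which is enough if $B^2\Gamma\ge n$. Otherwise choose $\delta^{2+q}=B^2\Gamma/n$. Both $\rho$ and $BQ/n$ are then at most $C\delta^2/B=C\Psi_q(\Gamma)$.

Steps 1–3 treat $p<2$.

**Step 1: the first term.** Apply Lemma 1 to every $\mathcal F_k$, with threshold $\epsilon/(2L)$ and $\alpha=1/K$. Suppose $f_k$ and $f'_k$ share a cell for every $k$. Then
$$\|S_f-S_{f'}\|_2^2\le L^2\big\|\max_k|f_k-f_k'|\big\|_2^2\le L^2(1+K\alpha)\Big(\frac\epsilon{2L}\Big)^2\le\epsilon^2.$$
Hence, for every $p>0$ and $\epsilon\le1$,
$$\log\mathcal N(\epsilon,\mathcal S)\le C\ell^2\Gamma_1\epsilon^{-p}.\tag{4}$$
Covering $\mathcal S$ at radius $\delta$ and applying (T1) to each piece gives type $(\ell^2\Gamma_1,p)$.

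**Step 2: the second term.** Divide each $\mathcal F_k$ according to a cover of radius $\delta/\sqrt K$, and take the product partition of $\mathcal F$. Then $Q\le\gamma K^{1+p/2}\delta^{-p}$. The sums from one cell lie in the Minkowski sum of $K$ component pieces. By (T1),
$$\rho\le CK\sqrt{\gamma/m}\,(\delta/\sqrt K)^{1-p/2}=C\sqrt{\Gamma_2/m}\ \delta^{1-p/2}.$$
This gives type $(\Gamma_2,p)$.

**Step 3: the third term.** First divide $\mathcal F$ according to the profile
$$a_k=K^{-1}\max\{1,\lceil K\|f_k\|_1\rceil\},\qquad k=1,\dots,K.$$
Assumption 1 gives $1/K\le a_k\le1$ and $\sum_ka_k\le2$. There are at most $\binom{2K}K\le4^K$ profiles. The sums with a given profile lie in $\mathcal F_1(a_1)+\dots+\mathcal F_K(a_K)$. By Lemma 2 and (T1), their Gaussian complexity is at most $C\sqrt{\gamma/m}\sum_kI(a_k)$.

If $1<p<2$, concavity gives $\sum_kI(a_k)\le CK^{p/2}$. Since $K\le\Gamma_3$, the class has type $(\Gamma_3,2)$.

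If $p=1$, then $\sum_kI(a_k)\le C\ell^2\sqrt K$. The class has type $(\ell^4\Gamma_3,2)$.

If $p<1$, Assumption 2 and (2) bound the log-covering number of $\mathcal F_k(a_k)$ by $C\gamma\ell^2(a_k/\epsilon^2)^p$ for all $\epsilon\le\sqrt{a_k}$. Subdivide each profile using covers of radius $\delta\sqrt{a_k}$. Then
$$Q\le C\gamma\ell^2K\delta^{-2p},\qquad\rho\le C\ell\sqrt{\gamma/m}\ \delta^{1-p}\sum_k\sqrt{a_k}\le C\ell\sqrt{\gamma K/m}\ \delta^{1-p}.$$
The class has type $(\ell^2\Gamma_3,2p)$.

The claims for $p<2$ now follow from $\Psi_q(\ell^2\Gamma)\le\ell^2\Psi_q(\Gamma)$ and $\Psi_2(\ell^4\Gamma)=\ell^2\Psi_2(\Gamma)$.

**Step 4: $p\ge2$.** Here the second and third terms coincide. For $p>2$, apply (T1) either to the components or to (4):
$$G(\mathcal S)\le C\min\big\{K(\gamma/m)^{1/p},\ (\ell^2\Gamma_1/m)^{1/p}\big\}.$$
For $p=2$, the same holds with a factor $\log(em)$. Theorem 1 with a single cell completes the proof. ∎

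### E. Proof of Theorem 3

Write $\mathcal Y_D=\{1,\dots,D\}\times\{\pm1\}$.

**Lemma 3.** *For every $0<s\le c$, there are an integer $D\ge c\,\mathcal D(s)$, a number $b$, and nonnegative functions $\varphi_1^\tau,\dots,\varphi_K^\tau$ on $\mathcal Y_D$, indexed by $\tau\in\{\pm1\}^D$, such that:*

1.) *$\sum_k\varphi_k^\tau(i,y)=b+sy\tau_i\le1$;*

2.) *each class $\{\varphi_k^\tau\}_\tau$ has log-covering number at most $\gamma\epsilon^{-p}$ in the supremum norm;*

3.) *the inequality in Assumption 3 holds at every point.*

*Proof.* If $K<200$, use one nonzero component $s(1+y\tau_i)$ and $D=\lfloor\gamma s^{-p}\rfloor$. This component lies in a ball of radius $s$ and has $2^D$ versions, so all the claims hold.

Assume now that $K\ge200$. Take integers $r,t\ge1$ with $200rt\le K$ and $16rs^2\le1$, to be chosen below. Put $N=100r$.

*A Kashin representation.* Let $w_1,\dots,w_N$ be independent and uniform on $\{\pm1\}^r$. Symmetrization and contraction give
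$$\mathbb E\sup_{|u|=1}\Big(\mathbb E|w_1\cdot u|-\frac1N\sum_j|w_j\cdot u|\Big)\le2\sqrt{r/N}=\frac15.$$
Khintchine's inequality gives $\mathbb E|w_1\cdot u|\ge|u|/\sqrt2$ (Haagerup, 1981). We can therefore fix the $w_j$ so that $\frac1N\sum_j|w_j\cdot u|\ge|u|/2$ for all $u$.

The left side of this inequality is the support function of the convex set $\{\frac1N\sum_j\theta_jw_j:\theta\in[-1,1]^N\}$. This set thus contains the Euclidean ball of radius $1/2$. In particular, every $v\in[-1,1]^r$ has coefficients $\theta_j(v)\in[-1,1]$ with
$$\frac1N\sum_{j=1}^N\theta_j(v)w_j=\frac v{2\sqrt r}.\tag{5}$$

*Parameters.* Choose $c_p>0$ so that $c_p\log\lceil x\rceil\le x^p$ for all $x>0$. Put
$$\delta=\frac{2s\sqrt r}{Nt},\qquad d=\lfloor c_p\gamma\delta^{-p}\rfloor,\qquad H=\Big\lfloor\frac K{2Nt}\Big\rfloor,\qquad D=\min\Big\{Hdr,\ \Big\lfloor\frac K2\Big\rfloor\big\lfloor\gamma(L/s)^p\big\rfloor\Big\}.$$
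We have $H\ge1$. Since $\delta\le s$, we also have $d\ge1$ for small $s$.

*Carriers.* Arrange the $D$ indices in $H$ groups, each consisting of at most $d$ blocks of at most $r$ indices. Give each group $Nt$ components, namely $t$ identical copies for each $j\le N$. These components vanish outside their group.

Suppose $i$ has position $i'$ in its block. Let $v$ be the restriction of $\tau$ to that block, padded with zeros to length $r$. The copies with index $j$ take the value
$$(1-1/L)\,\delta\,\big(1+y\,\theta_j(v)\,w_j(i')\big)$$
at $(i,y)$. By (5), all carriers together contribute $(1-1/L)(2s\sqrt r+sy\tau_i)$.

One carrier is determined by at most $d$ coefficients in $[-1,1]$, one per block. Its log-covering number is therefore at most $d\log\lceil\delta/\epsilon\rceil\le\gamma\epsilon^{-p}$.

*Markers.* Separately, divide the indices into $\lfloor K/2\rfloor$ sets of size at most $\gamma(L/s)^p$. Give each set one component, equal to $(s/L)(1+y\tau_i)$ on that set and zero elsewhere. A marker class lies in a ball of radius $s/L$ and has log-cardinality at most $\gamma(L/s)^p$. It therefore satisfies property 2.

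We have used at most $K$ components, and we set the others to zero. The total is $b+sy\tau_i$, where $b+s\le2s\sqrt r+2s\le1$. This is property 1. If two totals differ at a point, they differ by $2s$, and the marker at that point differs by $2s/L$. This is property 3.

*Choice of $r$ and $t$.* The definitions give
$$D\ge c\gamma Ks^{-p}\min\{L^p,\ t^{p-1}r^{p/2}\}.$$
Let $r_0=\lfloor\min\{K/200,\,1/(16s^2)\}\rfloor$, and choose $(r,t)$ as follows.

| Range | $(r,t)$ | Order of $Ks^{-p}t^{p-1}r^{p/2}$ |
|---|---|---|
| $p\le1$ | $(r_0,\ 1)$ | $\min\{K^{1+p/2}s^{-p},\ Ks^{-2p}\}$ |
| $1<p\le2$ | $(r_0,\ \lfloor K/(200r_0)\rfloor)$ | $\min\{K^{1+p/2}s^{-p},\ K^ps^{-2}\}$ |
| $p>2$ | $(1,\ \lfloor K/200\rfloor)$ | $K^ps^{-p}$ |

In each case $D\ge c\,\mathcal D(s)$. ∎

The next lemma is the standard hypercube argument, as in Massart & Nédélec (2006).

**Lemma 4.** *Let $\mathcal X=\{o\}\cup\mathcal Y_D$, and let the hypotheses be indexed by $\tau\in\{\pm1\}^D$. Suppose the total loss is $b+sy\tau_i$ on the pair $\{o,(i,y)\}$ and zero on all other pairs. If $0<\eta\le\frac12\min\{1,\sqrt{D/n}\}$, then every learner has expected excess risk at least $s\eta/4$ for some distribution. This distribution satisfies Assumption 4 for every $B\ge2s/\eta$.*

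*Proof.* Let $\mu_\tau$ put mass $1/2$ on $o$ and mass $(1-\eta y\tau_i)/(4D)$ on $(i,y)$. Suppose $\tau'$ differs from $\tau$ in a fraction $\beta$ of the coordinates. Under $\mu_\tau$, its excess risk is $s\eta\beta$, and the second moment of its excess loss is $2s^2\beta$. This verifies Assumption 4.

If $\tau$ and $\tau'$ differ in one coordinate, then
$$\mathrm{KL}(\mu_\tau^n\,\|\,\mu_{\tau'}^n)=\frac{n\eta}{2D}\log\frac{1+\eta}{1-\eta}\le\frac{2n\eta^2}D\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\tau$, every learner therefore gets each coordinate wrong with probability at least $1/4$. Its average excess risk is at least $s\eta/4$. ∎

*Proof of Theorem 3.* Put $s_1=\min\{1,\sqrt{B\Psi}\}$ if $p\le2$, and $s_1=\Psi$ if $p>2$. In both cases $\Psi\le s_1\le1$ and $s_1^2\le B\Psi$. Rearranging the inequalities $\Psi\le\Psi_{q_i}(\Gamma_i)$ gives $n\Psi^2\le\Gamma_is_1^{2-q_i}$ for each $i$. Hence
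$$n\Psi^2\le s_1^2\,\mathcal D(s_1).$$

Let $s=c_1s_1$ and $\eta=2c_1\Psi/s_1$, where $c_1$ is a small constant. Take the functions of Lemma 3. Define $f_k^\tau$ to equal $\varphi_k^\tau(i,y)$ on the pair $\{o,(i,y)\}$ and zero on all other pairs. Assumptions 1–3 then hold. For $L=1$ the carriers vanish, and this is a hard clustering class with $W=2s$ off the diagonal.

We have $2s/\eta=s_1^2/\Psi\le B$. For small $c_1$, we also have $\eta\le1/2$ and
$$n\eta^2\le4c_1^2\mathcal D(s_1)\le4c_1^2\mathcal D(s)\le D/4.$$
Lemma 4 gives $\mathcal M\ge s\eta/4=c_1^2\Psi/2$. ∎

*Proof of Corollary 1.* Take the partitions (3) with $\delta=\epsilon$. By Sudakov's inequality, each cell has log-covering number at most $Cm\rho^2/\epsilon^2\le C\Gamma\epsilon^{-q}$ at radius $\epsilon$. Adding $Q$ and using the three types from Appendix D proves the upper bound. The lower bound follows from Lemma 3 with $s=3\epsilon$, together with (T5). ∎

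### F. Proof of Theorem 4

Put $\epsilon_n=(\gamma/n)^{1/p}\le1$.

**Upper bound.** Since $\mathbb E\hat R_n(\hat f)\le R(f^*)$, the expected excess risk is at most $\mathbb E\sup_f(R(f)-\hat R_n(f))$.

Draw $2n$ independent points $X_i^+,X_i^-$ from $\mu$. For a symmetric function $u$, let $U_u(\sigma)$ be its U-statistic on the sample $(X_i^{\sigma_i})_{i\le n}$. This is a multilinear polynomial of degree at most two in $\sigma$. Reading off its linear part gives
$$U_u(\sigma)-U_u(-\sigma)=4\langle\sigma,Tu\rangle,\qquad(Tu)_i=\frac1{4(n-1)}\sum_{j\ne i}\ \sum_{\alpha,\beta\in\{\pm1\}}\alpha\,u(X_i^\alpha,X_j^\beta).$$
The samples indexed by $\sigma$ and $-\sigma$ are independent. By Jensen's inequality, the expected excess risk is at most $4\,\mathbb E\sup_f\langle\sigma,TS_f\rangle$.

Fix the $2n$ points. Let $\nu$ be uniform on the $4n(n-1)$ pairs appearing above. The map $T$ is a contraction from $L_q(\nu)$ to the normalized $L_q$ space on $n$ points, for $q=1,2$.

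Let $\bar z_k$ be the average of $z_k$ over the $2n$ points. The product form gives $\|f_k\|_1\le\frac n{n-1}\bar z_k^2$, and therefore
$$\sum_k\|f_k\|_1^{1/2}\le\sqrt2.$$
Round each $\|f_k\|_1^{1/2}$ up to the nearest number $b_k$ in $\mathcal B=\{2^{-j}:j\ge0\}\cap[1/(2K),1]$. Then $\sum_kb_k\le4$.

For $b\in\mathcal B$ with $\mathcal F_k(b^2)$ nonempty, put
$$Y_{k,b}=b^{-1}\sup_{u\in\mathcal F_k(b^2)}\langle\sigma,Tu\rangle.$$
Because $\|Tu\|_2\le b$, this is a convex $n^{-1/2}$-Lipschitz function of $\sigma$. Its expectation is nonnegative. There are at most $CK\ell$ such variables, so (T6) and a union bound give
$$\mathbb E\sup_f\langle\sigma,TS_f\rangle\le4\,\mathbb E\Big(\max_{k,b}Y_{k,b}\Big)_+\le4\max_{k,b}\mathbb EY_{k,b}+C\sqrt{\ell/n}.\tag{6}$$

The $L_1$ contraction gives $Y_{k,b}\le b$. The $L_2$ contraction lets us apply Lemma 2 and (T1) after the map $T$. Using $b\ge1/(2K)$, we obtain
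$$\mathbb EY_{k,b}\le C\begin{cases}\ell^2\sqrt{\gamma/n},&p\le1,\\ \min\{b,\ b^{1-p}\epsilon_n^{p/2}\},&1<p<2,\\ \min\{b,\ \epsilon_n/b\},&p>2.\end{cases}$$
For $p=2$, the last bound holds with a factor $\log(en)$. Each of the last two minima is at most $\sqrt{\epsilon_n}$. Each is also at most the value of its second entry at $b=1/(2K)$. Both are therefore at most $C\Phi$.

Since $\Phi\ge n^{-1/2}$, the last term of (6) is at most $C\sqrt\ell\,\Phi$. If $p>1$ and $K\le n$, it is at most $C\Phi$, because
$$\sqrt\ell\le CK^{\min(p-1,1)}\qquad\text{and}\qquad\sqrt{\log(en)/n}\le Cn^{-1/(2p)}.$$

**Lower bound.** Take an integer $1\le t\le K/2$ and a number $0<\omega\le1$. Put $D=\lfloor\gamma(t^2/\omega)^p\rfloor$. Place $o$ at $0$, and place the points of $\mathcal Y_D$ at distinct locations in $[1-\zeta,1]$, where $\zeta>0$ is small. Let $W(x,x')=(x-x')^2$.

For $\tau\in\{\pm1\}^D$, define the memberships
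$$z_k(o)=\frac1t\quad(k\le t),\qquad z_k(i,y)=\begin{cases}(1+\omega y\tau_i)/(2t),&k\le t,\\(1-\omega y\tau_i)/(2t),&t<k\le2t,\end{cases}$$
with all other entries zero. Each class $\mathcal F_k$ has at most $2^D$ members. All of them are within $\omega/t^2$, in the supremum norm, of the function obtained by setting $\omega=0$. Assumption 2 follows.

The total loss is uniformly within $2\zeta$ of the loss in Lemma 4 with $b=1/(2t)$ and $s=\omega/(2t)$. Letting $\zeta\to0$ gives
$$\mathcal M_{\rm mem}\ge c\,\frac\omega t\min\Big\{1,\sqrt{\gamma(t^2/\omega)^p/n}\Big\}.$$

For $p\le1$, take $t=\omega=1$. For $p>1$, take $t=\lfloor\min\{K/2,\epsilon_n^{-1/2}\}\rfloor$. If $1<p\le2$, the choice $\omega=1$ gives $c\,t^{p-1}\sqrt{\gamma/n}$. If $p>2$, the choice $\omega=t^2\epsilon_n$ gives $c\,t\epsilon_n$. In every case the bound is at least $c\Phi$. ∎
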